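# The Principal-Curve Algorithm With Running Lines Can Cycle, and Its Termination Is Undecidable

Claude

*Autonomous unpublished manuscript*

The algorithm of Hastie and Stuetzle fits a principal curve to data by alternately smoothing and projecting. Its authors left open whether it converges. This article shows that it need not, for the version they specify: a polygonal curve, locally weighted running lines, and a start at the first principal component. For spans between 1/2 and 3/4 there is a smooth planar density whose large samples, with high probability, make the algorithm oscillate forever. For every span below 1, the sum of squared distances can follow any eventually periodic positive sequence, to any relative accuracy, on an open set of planar data sets. Finally, there are a fixed sample size and a fixed dimension for which it is undecidable whether the algorithm, run in exact arithmetic on rational data, ever meets its stopping rule.

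KEY WORDS: Convergence; Counter machine; Power method; Principal curve; Smoother.

## 1. INTRODUCTION

Take a scatterplot and draw a line through it. Project the points onto the line, regress each coordinate linearly on the projections, and repeat with the fitted line. This is the power method, and from almost any start it approaches a first principal component.

Hastie and Stuetzle (1989), hereafter HS, replaced the linear regression with a scatterplot smoother, so that the line can bend. They stop when the sum of squared distances from the points to the curve changes by less than .1%. They reported no difficulty in more than 40 examples, but could not show that the procedure converges or that its steps reduce the criterion. Meng and Perez (2026) noted that a convergence proof is still missing.

We show that the guarantee available for straight lines fails in three ways.

1. Nonconvergence persists in large samples. A mixture of five clusters in the plane produces it at the span .6 with which HS begin (Proposition 1).
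2. The criterion can follow any eventually periodic positive sequence. Small perturbations of the data do not prevent this, nor does any rule for choosing spans bounded away from 0 and 1 (Proposition 2).
3. The data sets on which the algorithm stops cannot be recognized by any computation, even for one suitably chosen sample size and dimension (Proposition 3).

The constructions are given in the text and verified in the Appendix. Earlier work is discussed in Section 6.

## 2. THE ALGORITHM FOR DATA SETS

We follow Sections 5–5.2 of HS. Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R^p$, let $w$ be the span, and put $q=\lceil wn\rceil$.

Given parameter values $\lambda_1,\dots,\lambda_n$, let $h(s)$ be the $q$th smallest of the numbers $|\lambda_i-s|$. Regress $\mathbf x_i$ linearly on $\lambda_i$ with weights
$$W\big((\lambda_i-s)/h(s)\big),\qquad W(u)=(1-|u|^3)_+^3,$$
and let $\mathbf f(s)$ be the fitted value at $s$. If $h(s)=0$, average the observations with $\lambda_i=s$. At $s=\lambda_i$ the fitted value is unique even if the slope is not. The fitted values are unaffected by affine changes of $\lambda$.

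**Initialization:** Let $\lambda^{(0)}$ be the scores on the first principal component, and $D_0^2$ the sum of squared distances to that line.

**Repeat:** For $j=1,2,\dots$

1. Smooth against $\lambda^{(j-1)}$. Join the $n$ fitted values, in the order of $\lambda^{(j-1)}$, to form a polygon $\Gamma_j$.
2. Find the *foot* of each observation, its closest point on $\Gamma_j$. Order the feet along $\Gamma_j$, and let $\lambda^{(j)}$ be the cumulative distances between consecutive feet.
3. Let $D_j^2$ be the sum of squared distances from the observations to their feet.

**Until:** $|D_j^2-D_{j-1}^2|<\rho D_{j-1}^2$.

HS take $\rho=.001$; we allow any fixed $\rho\in(0,1/2]$. Ties in step 2 may be broken by any rule that gives coincident observations the same foot.

## 3. A DEMONSTRATION WITH FIVE CLUSTERS

Put four equal clusters at
$$\mathbf P_1=(0,-15),\quad \mathbf P_2=(0,0),\quad \mathbf P_3=(32,0),\quad \mathbf P_4=(32,21),$$
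and a much lighter one at $(8,6)$. If $1/2<w<3/4$, each window ends at the third-nearest heavy cluster. The smoother therefore returns, very nearly, the line through the two nearest ones.

Suppose that the curve is $\mathbf P_1\mathbf P_2\mathbf P_3\mathbf P_4$. The light cluster projects to $(8,0)$, and the five parameter values are
$$(-15,\ 0,\ 8,\ 32,\ 53).\tag{1}$$
Since $23<24$, its two nearest heavy clusters are $\mathbf P_2$ and $\mathbf P_1$. Its fitted value is the extrapolation $(0,8)$.

The new edge from $(0,8)$ to $\mathbf P_3$ passes through $(8,6)$, so the fit is almost perfect. The parameter values become
$$(-15,\ 0,\ 10,\ 10+\sqrt{612},\ 31+\sqrt{612}).\tag{2}$$
Since $\sqrt{612}<25$, the two nearest heavy clusters are now $\mathbf P_2$ and $\mathbf P_3$, and the first curve returns.

**Proposition 1.** Let $1/2<w<3/4$ and $C\ge3$. There is a compactly supported $C^\infty$ density on $\mathbf R^2$ for which the following holds with probability tending to 1 as the size of an iid sample grows. The algorithm never stops, and $D_i^2\ge C D_j^2$ for all odd $i$ and all even $j\ge2$.

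The strategy recommended by HS iterates to convergence at span .6 before reducing the span. On these samples it never leaves its first stage.

## 4. PRESCRIBING THE CRITERION

Fix $w_0\in(0,1/2]$. A choice of spans is *admissible* if all of them lie in $[w_0,1-w_0]$. They may depend on the data, the iteration, and the coordinate being smoothed.

**Proposition 2.** Let $\gamma_1,\gamma_2,\dots$ be an eventually periodic sequence of positive numbers, and let $\varepsilon>0$. For every large $n$ there is a nonempty open set of data sets in $(\mathbf R^2)^n$ on which, with the stopping rule switched off,
$$|D_j^2/\gamma_j-1|<\varepsilon\quad\text{for all } j\ge1$$
under every admissible choice of spans.

In particular, the criterion can stay nearly constant for any number of steps and then rise or fall by any factor.

### 4.1 Reduction to a Corner

Put $\mathbf e=(1,0)$, $\mathbf d=(-4/5,3/5)$, and $\boldsymbol\nu=(3/5,4/5)$. We write $[\sigma,\tau]=\sigma\boldsymbol\nu+\tau\mathbf d$. The data have three parts:

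- a *core*, which stays fixed as a parameter $R$ grows;
- three outliers $\mathbf E_1=-R^4\mathbf e$, $\mathbf E_2=R^{16}\mathbf d$, and $\mathbf E_3=R^{64}\mathbf u$, where $\mathbf u$ is a unit vector not parallel to $\mathbf d$;
- a block $Q$ of more than $(1-w_0)n$ observations at one location, of norm $O(R^4)$.

Every observation may be displaced by up to $1/R$.

The block determines the bandwidths, and $\mathbf E_3$ determines the starting line. Between $\mathbf E_1$ and $\mathbf E_2$ the polygon approaches a *corner*. It arrives along the incoming ray $\{\mathbf A-t\mathbf e:t\ge0\}$ and leaves along the outgoing ray $\{\mathbf A+t\mathbf d:t\ge0\}$.

We put a large number $N$ of core points at $\mathbf 0$. Then the apex $\mathbf A$ is nearly $(a,0)$, and the next value of $a$ is nearly the length of the path through the feet, from the foot of $\mathbf 0$ to the last foot on the corner.

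### 4.2 Programming the Corner

Given $0<\alpha_1<\dots<\alpha_m$, choose interlacing numbers $\alpha_{1/2}<\alpha_1<\alpha_{3/2}<\dots<\alpha_{m+1/2}$. For small $\eta$ put $a_k=5+\eta\alpha_k$, for integer and half-integer $k$. *State $k$* will mean $|a-a_k|\le\delta$, where $\delta$ is much smaller than $\eta$. Define
$$\xi_k=5k\eta\alpha_m,\qquad g_k(a)=\xi_k+\|(3a/5)\boldsymbol\nu-\xi_k\mathbf e\|,$$
and let $\tau_{kl}$ be a rational number within $\delta/10$ of $a_l-g_k(a_k)$.

The bisector of the corner with apex $(b,0)$ is $\{(b-3y,y):y\ge0\}$. We use three kinds of points:

- $\mathbf z=[3,0]$;
- $\mathbf p_k$, the point on the bisector for $b=a_{k-1/2}$ with first Cartesian coordinate $\xi_k$;
- $\mathbf t_{kl}$, the point on the bisector for $b=a_{k+1/2}$ with $\tau=\tau_{kl}$.

Lemma 2.2 shows that state $k$ is followed by the largest $l$ for which $\mathbf t_{kl}$ is present and projects onto the corner. The distance from $\mathbf z$ to the corner is $3(a-5)/5$. A large number $M$ of copies of $\mathbf z$ therefore makes $D_j^2$ nearly proportional to $\alpha_k^2$.

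## 5. UNDECIDABILITY OF TERMINATION

**Proposition 3.** Fix $w_0$ and $\rho$. There are integers $n$ and $p$ and a computable sequence $X_0,X_1,\dots$ of data sets, each consisting of $n$ points of $\mathbf Q^p$, such that
$$\{c:\text{the algorithm, in exact arithmetic, stops on }X_c\}$$
is undecidable. The set is the same for all admissible choices of spans. For this $n$ and $p$, no computable function of the input length bounds the number of iterations in the runs that stop.

A two-counter machine has a finite program and two nonnegative integer counters. It can increment a counter, decrement a positive counter, branch on whether a counter is 0, or halt. We use the theorem that there is one such machine for which halting from the initial counters $(c,0)$ is undecidable (Minsky 1967, chap. 14).

The corner supplies the finite program. For memory we add a nearly straight stretch of curve, the *beam*. Its slope in four extra coordinates evolves essentially by the power method, with a matrix that the corner selects.

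### 5.1 The Program

Let $\mathbf b_0,\dots,\mathbf b_3$ be the standard basis of $\mathbf R^4$, and let $\mathbf r=(r_0,r_1,r_2,r_3)$ denote the rescaled slope. An *operation* is a list of vectors $\mathbf y$. Approximately, it replaces $\mathbf r$ with $\frac14\sum\mathbf y\mathbf y^t\mathbf r$. Counter $c_i$ is stored as $r_i/r_0\approx4^{c_i}$ for $i=1,2$, and $r_3$ is used for tests.

| Operation | List |
|---|---|
| ERASE | $\mathbf b_0,\ \mathbf b_1,\ \mathbf b_2$ |
| DEC$_i$ | as ERASE, with $\mathbf b_i$ halved |
| INC$_i$ | as ERASE, with the two vectors other than $\mathbf b_i$ halved |
| COPY$_i$ | $\mathbf b_0+2\mathbf b_3,\ \mathbf b_i-\mathbf b_3,\ \mathbf b_{3-i}$ |
| AMPLIFY | $\mathbf b_0,\ \mathbf b_1,\ \mathbf b_2,\ 3\mathbf b_3$ |

We rewrite the machine as a list of states, each carrying one operation.

- Increments and decrements become INC and DEC states.
- A test of $c_i$ becomes a COPY$_i$ state, followed by a loop of two AMPLIFY states with signs $+1$ and $-1$. Each loop state passes to the other unless its *sensor*, defined below, projects onto the beam. In that case it exits through two ERASE states. The positive state exits to the branch $c_i=0$, and the negative state to the branch $c_i>0$.
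- The run begins with three ERASE states $k_{-1},k_0,k_1$, which never recur.
- The halting state carries ERASE and is its own successor. By inserting ERASE states, we ensure that no other state is its own successor.

Number the states $1,\dots,m$, with the loop states last, and take $\alpha_k=2^k$.

### 5.2 The Data

The space has dimension $m+8$. It is the orthogonal sum of the plane, a height direction $\mathbf e_3$, a *selector space* with orthonormal basis $\mathbf v_1,\dots,\mathbf v_m$, the *register space* $\mathbf R^4$, and a direction $\mathbf e_0$. Put $\mathbf v_0=\mathbf 0$ and $\mathbf 1=\sum\mathbf v_k$. For small $\theta$, the nominal beam is
$$\mathbf B(s)=[1,1+s]+(2+\theta^3)\mathbf e_3,\qquad -2\le s\le2.$$

Choose distinct rationals $s_1,\dots,s_m\in[-3/4,-1/4]$. Let $\sigma_k$ make $[\sigma_k,1]+\mathbf e_3$ equidistant from the nominal beam and the outgoing ray with apex $(a_{k-1/2},0)$. This is a linear equation, and $\sigma_k=2+O(\theta^3+\eta)$. With $L$ a large integer, the core is as follows.

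| Name | Location | Copies |
|---|---|---|
| origin | $\mathbf 0$ | $N$ |
| indicator | $\mathbf z$ | $M$ |
| controls | all $\mathbf p_k$; $\mathbf t_{kl}$, with $l$ the successor of $k$ (its exit, if $k$ is a loop state) | 1 each |
| sensors | $\mathbf t_{kl}+\omega\theta^2L^3\mathbf b_3$, for each loop state $k$ with sign $\omega$ and partner $l$ | 1 each |
| anchors | $\mathbf B(-2)$, $\mathbf B(2)$ | $L^6$ each |
| ballast $k$ | $[\sigma_k,1]+\mathbf e_3+\mathbf v_k-\mathbf v_{k-1}$ | $L^4$ |
| group $k$ | $[2,1+s_k]+\mathbf e_3+L^2(2\mathbf v_k-\mathbf 1)\pm L^3\mathbf y$, for each $\mathbf y$ in the list of state $k$ | 1 each |

We place $Q$ at $R\mathbf e_3$ and take $\mathbf u=\mathbf e_0$. The input $c$ enters through $R$ and through small $\mathbf e_0$ coordinates, specified in the Appendix.

In state $k$, ballasts $1,\dots,k$ project onto the beam and shift it toward $\mathbf v_k$. At the next step this attracts group $k$ and no other group. One step later the operation of that group has acted on the slope.

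Two features keep the simulation correct for an unlimited time. Groups off the beam receive weight exactly 0 when the beam is fitted. Also, $r_0,r_1,r_2$ shrink geometrically, so the nonlinear errors in their ratios are summable.

## 6. DISCUSSION

Duchamp and Stuetzle (1996) showed that planar principal curves are saddle points of the expected squared distance. Their result concerns distributions and does not determine the behavior of the smoothed iteration. A run of the `princurve` software in which the criterion increases, and the iteration then stops, was reported by Varadhan (2011). For the related self-organizing map, Erwin, Obermayer, and Schulten (1992) showed that the dynamics are not in general gradient descent on an energy function.

Other authors changed the criterion. Kégl, Krzyżak, Linder, and Zeger (2000) constrained the length of the curve. Smola, Mika, Schölkopf, and Williamson (2001) added a penalty. Meng and Perez (2026) proved convergence of a penalized iteration under conditions on its start and regularity.

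The closest lower bounds that we know concern $k$-means, which also alternates projection and averaging. It can need exponentially many steps in the plane (Vattani 2011), and predicting its outcome is PSPACE-complete (Roughgarden and Wang 2016). But $k$-means decreases its criterion and has finitely many states, so it always stops. The idea of simulating a counter machine inside a shrinking orbit comes from work on piecewise affine systems (Blondel, Bournez, Koiran, Papadimitriou, and Tsitsiklis 2001). There one is free to design the map. Here only the data can be designed, and they must also supply the starting point and control the stopping rule.

The scope of the results is as follows.

- They use running lines and the polygonal projection step of Section 2. We claim nothing for spline smoothers or for the algorithm for distributions.
- The data in Propositions 2 and 3 are worst-case constructions, with a large block and distant outliers. They do not exclude convergence theorems for particular models.
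- Propositions 1 and 2 tolerate perturbation of the data. Proposition 3 needs exact arithmetic, as any undecidability result for a state of fixed size must.

## APPENDIX: PROOFS OF PROPOSITIONS

We use two elementary bounds. The first is $W(u)\le27(1-|u|)_+^3$. For the second, let $w_{il}$ be the weights of the fit at $\lambda_i$. Since $w_{ii}=1$, comparison of the least squares line with the constant $\mathbf x_i$ gives
$$\|\mathbf f(\lambda_i)-\mathbf x_i\|^2\le\sum_l w_{il}\|\mathbf x_l-\mathbf x_i\|^2.\tag{A.1}$$

### Oscillation in Large Samples

*Proof of Proposition 1.* Mix smooth densities on discs of radius $\varepsilon$ about the five centers, with weight $(1-\varepsilon)/4$ for each $\mathbf P_k$ and weight $\varepsilon$ for $(8,6)$. With probability tending to 1, each heavy cluster holds a fraction of the sample within $\varepsilon$ of $1/4$, and the light cluster holds a fraction in $[\varepsilon/2,2\varepsilon]$. We work on this event. Constants below do not depend on $n$ or $\varepsilon$.

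The four heavy centers have variances 256 and 164.25 and covariance 144. Their leading eigenvector is $(1,\beta)$, where $144\beta^2+91.75\beta=144$ and $.7<\beta<.8$. After an affine change, $\lambda^{(0)}$ is within $O(\varepsilon)$ of
$$(-15\beta,\ 0,\ 8+6\beta,\ 32,\ 32+21\beta).\tag{A.2}$$
Here the two heavy clusters nearest to the light one are $\mathbf P_2$ and $\mathbf P_3$, because $24-6\beta<8+21\beta$.

Assume inductively that $\lambda$ varies by at most $\varepsilon^{3/4}$ within each cluster. Assume also that, up to a shift, it is within $\varepsilon^{2/3}$ of (1), or within $\varepsilon^{1/2}$ of (2) or (A.2).

*The fits.* At every cluster in these three patterns, the second-nearest heavy cluster is strictly closer than the third. (A heavy cluster is its own nearest.) For $s$ in the parameter range of any cluster, the two nearest heavy clusters therefore have weights bounded below, and the other two have weights $O(\varepsilon^{9/4})$. The matrix of the normal equations, divided by $n$, has a bounded inverse.

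Let $\boldsymbol\ell$ be the affine function taking the value $\mathbf P_k$ at the mean parameter of cluster $k$, for these two clusters. In each of them the residuals from $\boldsymbol\ell$ are $O(\varepsilon^{3/4})$ and have mean $O(\varepsilon)$, while the weights and regressors vary by $O(\varepsilon^{3/4})$. The light cluster has mass $O(\varepsilon)$. The normal equations give
$$\mathbf f(s)=\boldsymbol\ell(s)+O(\varepsilon).$$
Since $h$ is 1-Lipschitz and bounded below, they also show that $\mathbf f$ has a bounded Lipschitz constant on the range of each cluster.

*The heavy clusters.* The piece of the polygon over cluster $k$, parameterized by linear interpolation, is Lipschitz and within $O(\varepsilon)$ of $\boldsymbol\ell$. Hence all feet of this cluster lie in a disc of radius $O(\varepsilon)$ about $\mathbf P_k$. Only this piece and its adjacent edges meet the disc. As $\|\boldsymbol\ell'\|$ is bounded below, the feet on the piece have parameters in an interval of length $O(\varepsilon)$. The path through all the feet of the cluster thus has length $O(\varepsilon)$.

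*The light cluster.* Starting from (2) or (A.2), its fitted values are within $O(\varepsilon)$ of the segment $\mathbf P_2\mathbf P_3$ and have first coordinate greater than 9. Its feet lie on a single edge, within $O(\varepsilon^{3/4})$ of $(8,0)$. This gives (1) with error $O(\varepsilon^{3/4})$.

Starting from (1), its fitted values are within $O(\varepsilon^{2/3})$ of $(0,8)$. Its feet lie on a single edge, within $O(\varepsilon^{2/3})$ of $(8,6)$. This gives (2) with error $O(\varepsilon^{2/3})$. In both cases the new parameters of the light cluster vary by at most $2\varepsilon$.

The induction closes for small $\varepsilon$. Thus $D_j^2/n$ is of exact order $\varepsilon$ for odd $j$ and is $O(\varepsilon^2)$ for even $j\ge2$, while $D_0^2/n$ is bounded below. Take $\varepsilon$ small. ∎

### The Corner

In Lemma 2.1, $n$ and the core are fixed and $R\to\infty$. Call $\lambda$ *separated* if it arranges the data in the order
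$$Q,\quad B,\quad \mathbf E_1,\quad G,\quad \mathbf E_2,\quad \mathbf E_3,$$
where $B$ and $G\neq\emptyset$ partition the core, and if the following hold.

- The values vary by $O(1)$ within each of $Q$, $B$, and $G$.
- The distance from $Q$ to $B$ is $R+O(1)$, unless $B$ is empty.
- The distance from $Q$ to $\mathbf E_1$ is $R^4+O(R)$, and that from $\mathbf E_1$ to $G$ is $R^4+O(1)$.
- The distance from $G$ to $\mathbf E_2$ is of exact order $R^{16}$, and that from $\mathbf E_2$ to $\mathbf E_3$ is at least of order $R^{64}$.

**Lemma 2.1.** If $\lambda$ is separated, the observations in $Q$ and the outliers are fitted with error $o(1)$. For $i\in G$,
$$\mathbf f(\lambda_i)=\bar{\mathbf x}_G+(\lambda_i-\bar\lambda_G)\mathbf e+o(1).$$
If $\lambda$ is constant on $Q$, the fit at a point of $B$ has bandwidth $R+O(1)$ and gives weight exactly 0 to every observation outside $B$.

*Proof.* We have $n-|Q|<q\le|Q|$. So a window centered in $Q$ contains only points of $Q$, and every other window has its left endpoint in the parameter range of $Q$. This proves the last assertion, and (A.1) handles $Q$.

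At $\mathbf E_1$, every other point in the window is within $O(R)$ of an endpoint and has weight $O(R^{-9})$. The right side of (A.1) is $O(R^{-9}R^8)$. At $\mathbf E_2$ and $\mathbf E_3$ the same argument gives $O(R^{-36}R^{32})$ and $O(R^{-144}R^{128})$.

For a fit in $G$, subtract the asserted line from the data and use the regressor $(\lambda-\bar\lambda_G)/R^4$. On $G$ the regressor is $o(1)$, the weights are $1-o(1)$, and the residuals are bounded and sum to $\mathbf 0$. At $\mathbf E_1$ the regressor is $-1+o(1)$, the weight is $W(1/2)+o(1)$, and the residual is bounded. On $Q\cup B$ the regressor is bounded, the weights are $O(R^{-9})$, and the residuals are $O(R^4)$. The normal equations have a nonsingular limit and give intercept $o(1)$ and bounded slope.

All these arguments apply to each coordinate separately, so the spans may differ. ∎

On bounded sets, the part of the polygon between $\mathbf E_1$ and $\mathbf E_2$ is therefore within $o(1)$, as an ordered path, of the corner with apex
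$$\mathbf A=\bar{\mathbf x}_G+\Big(\max_G\lambda-\bar\lambda_G\Big)\mathbf e.\tag{A.3}$$

We use two arrangements. In the first, $Q$ is at $-2R^4\mathbf e$ and $B$ is empty. In the second, $Q$ is at $R\mathbf e_3$ and $B$ is not empty. In both, the feet of $Q$ and of the outliers are within $o(1)$ of these points, on edges adjacent to their own fitted values.

The polygon passes within $o(1)$ of $\bar{\mathbf x}_G$, so the feet of the core are bounded in terms of the core alone. Provided that some core point projects onto the corner, the new $\lambda$ is again separated, with constants independent of the iteration. In the first arrangement $B$ stays empty.

Say that $\Gamma_j$ is *in state $k$* if $\lambda^{(j-1)}$ is separated, its group $G$ contains the $N$ copies of $\mathbf 0$, and the first coordinate $a$ of (A.3) satisfies $|a-a_k|\le\delta$.

**Lemma 2.2.** Choose $\eta$ and then $\delta$ small. Fix the core apart from $N$, and choose $N$ and then $R$ large. Suppose that $\Gamma_j$ is in state $k$ and that the core points projecting onto its corner are:

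- the copies of $\mathbf 0$, the $M\ge1$ copies of $\mathbf z$, and all $\mathbf p_i$;
- some of the $\mathbf t_{il}$, at least one with $i=k$, possibly with added components orthogonal to the plane;
- possibly other points, with feet on the outgoing ray at $1/8\le\tau\le3/2$.

Then $\Gamma_{j+1}$ is in state $l$, the largest index for which $\mathbf t_{kl}$ occurs in this list. Moreover,
$$\big|D_j^2-\tfrac9{25}M(a-5)^2\big|\le C_0,\tag{A.4}$$
where $C_0$ depends only on the core points other than $\mathbf 0$ and $\mathbf z$.

*Proof.* The other coordinates of $\mathbf A$ are $O(1/N)$. We first compute with the exact corner at $(a,0)$. Its outgoing ray has $\sigma=3a/5$.

The point $(b-3y,y)$ has $\sigma=3b/5-y$ and $\tau=3y-4b/5$. Hence $\mathbf p_i=(0,5/3)+O(\eta)$, with $\tau=1+O(\eta)$, and $\mathbf t_{il}=(-1,2)+O(\eta)=[1,2]+O(\eta)$. For these points the distances to the incoming and outgoing rays are $y$ and $y+3(a-b)/5$. So $\mathbf p_i$ projects onto the incoming ray exactly when $i\le k$, and $\mathbf t_{il}$ exactly when $i<k$. In the latter case its foot precedes that of $\mathbf 0$.

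Expanding $g_k$ gives
$$\tau_{kl}=2+\eta\big(\alpha_l-\tfrac35\alpha_k-2k\alpha_m\big)+O(\eta^2+\delta).$$
Thus $\tau_{kl}$ increases with $l$, and $\tau_{kl}>\tau_{k'l'}$ whenever $k<k'$.

The path through the feet therefore runs from $\mathbf 0$ to $(\xi_k,0)$, crosses to the foot $[3a/5,0]$ of $\mathbf z$, and follows the outgoing ray to $\tau=\tau_{kl}$. Its length is $g_k(a)+\tau_{kl}$. Since $g_k$ is $3/5$-Lipschitz, this is within $3\delta/5+\delta/10$ of $a_l$.

The nearest points used here are unique. The actual length is therefore as close to this value as we please, uniformly in $a$, when $N$ and then $R$ are large. By (A.3), the new $a$ differs from that length by $O(1/N)+o(1)$. This proves the first assertion.

The copies of $\mathbf 0$ contribute $O(1/N)+o(1)$ to $D_j^2$, and $Q$ and the outliers contribute $o(1)$. Each copy of $\mathbf z$ is at distance $3(a-5)/5+O(1/N)+o(1)$. Any other core point $\mathbf x$ is at distance at most $\|\mathbf x\|+1$. This proves (A.4). ∎

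The scatter matrix of the data is $(1-1/n)R^{128}\mathbf u\mathbf u^t+O(R^{80})$. Its largest eigenvalue is thus simple, with eigenvector
$$\mathbf u+O(R^{-48}).\tag{A.5}$$

*Proof of Proposition 2.* Take one state for each term in the preperiod and in one period of $(\gamma_j)$. Give the states distinct positive numbers $\alpha$ whose squares match these terms to relative error $\varepsilon/4$, where we may assume $\varepsilon<1$. Number the states by increasing $\alpha$. Let $k_1$ be the first state and $\varphi$ the successor map.

The core consists of $N$ copies of $\mathbf 0$, $M$ copies of $\mathbf z$, all $\mathbf p_k$, and all $\mathbf t_{k,\varphi(k)}$. Put $Q$ at $-2R^4\mathbf e$.

Take $\mathbf u$ proportional to $(1,\beta)$, where $9/5+12\beta/5=a_{k_1}$. Then $\beta=4/3+O(\eta)$ and $\beta>4/3$, so $\langle(1,\beta),\mathbf d\rangle>0$. By (A.5), the rescaled scores $\lambda^{(0)}$ are separated. On the core they equal $x_1+\beta x_2+o(1)$. This is $a_{k_1}+o(1)$ at $\mathbf z$ and less than 3 at the other core points. By (A.3), $\Gamma_1$ is in state $k_1$.

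Lemma 2.2 shows that the states follow $\varphi$ forever. Choose $\delta$ small and $M$ large. By (A.4), $D_j^2$ is then as close in ratio as we wish to $\frac9{25}M\eta^2\alpha_k^2$, where $k$ is the state of $\Gamma_j$. Rescaling the data removes the constant factor.

The block may be enlarged to reach any large $n$ before $R$ is chosen. All displacements up to $1/R$ were allowed, so we obtain an open set. ∎

### Simulation of the Counter Machine

We choose $\theta$, then $\eta\le\theta^4$, and then $\delta$ small. We next choose $L$, $M$, $N$, $|Q|$, and $R$ large, in that order. All parameters, including the interlacing numbers, are rational. Bounds $O(\cdot)$ in powers of $\theta$ have constants depending only on the program. Now $o(1)$ denotes a quantity made arbitrarily small by the choice of $L$, $N$, and $R$, uniformly in the iteration and the input.

Until the start is specified, we assume of the $\mathbf e_0$ coordinates only that they are at most $1/R$ apart from $\mathbf E_3$, agree on copies, and agree within each group other than group $k_{-1}$.

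Let $(H_j)$ denote the following statements, concerning states $k_{j-1},k_j,k_{j+1}$ and a vector $\mathbf r^{(j)}$.

1. The vector $\lambda^{(j)}$ is separated and constant on $Q$. Its group $B$ consists of the anchors, ballasts $1,\dots,k_j$, group $k_{j-1}$, and some sensors.
2. After a shift, the parameters are $\pm2+o(1)$ at the anchors, $o(1)$ at these ballasts, and $1+O(\theta)$ at these sensors. The pair of group $k_{j-1}$ belonging to $\mathbf y$ has parameters exactly $\mu\pm\langle\mathbf y,\mathbf r^{(j)}\rangle$, with a common $\mu=s_{k_{j-1}}+O(\sqrt\theta)$.
3. A sensor of sign $\omega$ is in $B$ if $\omega r_3^{(j)}\ge3\theta$, and is not in $B$ if $\omega r_3^{(j)}\le\theta$.
4. The polygon $\Gamma_{j+1}$ is in state $k_{j+1}$, the successor of $k_j$ prescribed in Section 5.1 given the sensors in $B$.

**Lemma 3.1.** Suppose that $(H_j)$ holds, $\|\mathbf r^{(j)}\|\le300\theta$, and $k_j\notin\{k_{j-1},k_{-1}\}$. Then $(H_{j+1})$ holds with
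$$\mathbf r^{(j+1)}=\sum_{\mathbf y}\Psi_j\big(\langle\mathbf y,\mathbf r^{(j)}\rangle\big)\,\mathbf y+\zeta_j\mathbf b_3,\tag{A.6}$$
where the sum is over the list of state $k_{j-1}$. Here
$$|\Psi_j(t)-\kappa_jt|\le\kappa_jt^2\quad(|t|\le1),\qquad \kappa_j=\tfrac14+o(1).\tag{A.7}$$
Also $\zeta_j=O(\theta^2)$, and $\zeta_j=0$ if $B$ contains no sensor.

*Proof. Step 1: the fitted beam.* By Lemma 2.1, at a parameter $s$ of $B$,
$$\mathbf f(s)=L^{-6}\sum_{i\in B}K_s(\lambda_i)\mathbf x_i,\qquad K_s(\lambda)=W\Big(\frac{\lambda-s}{h(s)}\Big)(1,s)J_s^{-1}(1,\lambda)^t.$$
Here $J_s$ is the weighted design matrix divided by $L^6$. The anchors dominate it, so $J_s=\operatorname{diag}(2,8)+o(1)$. Since $W$ is $C^2$ and $h(s)=R+O(1)$,
$$K_s(\lambda)=\tfrac12+\tfrac18s\lambda+o(1)\tag{A.8}$$
on $|\lambda|\le3$, together with two derivatives in $\lambda$.

It follows that $\mathbf f(s)=\mathbf B(s)+o(1)$. The ballast vectors telescope, and the group contributes only $O(L^{-4})$ to the selector component. That component is thus $L^{-2}(\mathbf v_{k_j}/2+o(1))$. The register component is $L^{-3}\mathbf F(s)$, where
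$$\mathbf F(s)=\sum_{\mathbf y}\big\{K_s(\mu+\langle\mathbf y,\mathbf r^{(j)}\rangle)-K_s(\mu-\langle\mathbf y,\mathbf r^{(j)}\rangle)\big\}\mathbf y+\theta^2\sum_{\text{sensors }i\in B}\omega_iK_s(\lambda_i)\mathbf b_3.\tag{A.9}$$
We parameterize the edges of the beam by linear interpolation in $s$.

*Step 2: the new slope.* The vertices have parameters within $O(\sqrt\theta)$ of $\pm2$, $0$, $1$, or $s_{k_{j-1}}$. So $s_{k_j}$ lies inside an edge $[s',s'']$, at distance from both ends bounded below by a constant of the program. Define $\mathbf r^{(j+1)}$ as $L^3$ times the register component of the unit tangent to this edge.

The edge has length $\Delta=s''-s'+o(1)$. Put $\psi=(K_{s''}-K_{s'})/\Delta$. By (A.8), $\psi'=1/8+o(1)$ and $\psi''=o(1)$. Then (A.9) gives (A.6) and (A.7), with
$$\Psi_j(t)=\psi(\mu+t)-\psi(\mu-t),\qquad\kappa_j=2\psi'(\mu).$$
It also gives $\mathbf r^{(j+1)}=O(\theta)$ and $\mathbf F(s)=s\,\mathbf r^{(j+1)}+O(\theta^2)$ along the whole beam.

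*Step 3: the projections.* From the squared distances of each observation, subtract the squared norm of its selector and register components. Call the results *costs*. On the corner, the cost is the squared distance in the first three coordinates, up to $o(1)$, because $N$ is chosen after $L$.

The anchors have feet within $o(1)$ of the ends of the beam. On bounded sets, the edges joining the beam to $Q$ and to $\mathbf E_1$ approach rays in the directions $\mathbf e_3$ and $-\mathbf e$. Every other core point is lower than the beam and has first coordinate larger than $-9/5$, that of $\mathbf B(2)$. So these edges offer it no lower cost than the ends of the beam, up to $o(1)$. We take the remaining points in turn.

*The points $\mathbf 0$, $\mathbf z$, and $\mathbf p_k$* are within $5/3+O(\eta)$ of the corner and farther than 2 from the beam. They project onto the corner.

*Ballast $k$* has cost near 2 on both the beam and the outgoing ray, and more than 5 on the incoming ray. By the choice of $\sigma_k$, the beam wins exactly when $k\le k_{j+1}$, and the margin either way is at least of order $\eta$. The foot has $s=o(1)$ on the beam, or $\tau=1+o(1)$ on the outgoing ray.

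*A point of group $k$* has cost $2+O(\eta)$ on the outgoing ray, at $\tau=1+s_k+o(1)$, and more than 4 on the incoming ray. At parameter $s$ of the beam its cost is
$$2+(s-s_k)^2-\langle2\mathbf v_k-\mathbf 1,\mathbf v_{k_j}\rangle+O(\theta).$$
The inner product is 1 if $k=k_j$ and $-1$ otherwise. So group $k_j$ projects onto the beam at $s=s_{k_j}+O(\sqrt\theta)$, and all other groups project onto the outgoing ray.

The feet of group $k_j$ are interior to the single edge $[s',s'']$, so they are orthogonal projections onto one line. The points of the group differ from a common center only by $\pm L^3\mathbf y$. Their new parameters are therefore exactly of the form $\mu'\pm\langle\mathbf y,\mathbf r^{(j+1)}\rangle$.

*A sensor of sign $\omega$* has cost $4+O(\theta^4)$ on the corner. On the beam its cost is
$$4+4\theta^3+(s-1)^2-2\omega\theta^2s\,r_3^{(j+1)}+O(\theta^4).$$
The minimum occurs at $s=1+O(\theta^2)$. It exceeds the cost on the corner by $2\theta^2(2\theta-\omega r_3^{(j+1)})+O(\theta^4)$, which proves statement 3. Taking $\omega=0$ shows that the ordinary $\mathbf t_{kl}$ project onto the corner.

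The number of distinct feet in the new $B$ is bounded in terms of the program. Hence, after a shift, the new parameter of each differs from its position $s$ on the beam by $o(1)$. This completes statements 1 and 2.

Statement 4 follows from Lemma 2.2. Indeed, the partner of a loop state has a higher number than its exit, so the partner is chosen exactly when the sensor is on the corner. ∎

*Proof of Proposition 3. The start.* Put $\mathbf r^{(0)}=\theta(4^{-c},1,4^{-c},0)$. Define target parameters $\lambda^*$ as follows:

- $-R$ on $Q$;
- $\pm2$ on the anchors $\mathbf B(\pm2)$, and 0 on ballasts $1,\dots,k_0$;
- $s_{k_{-1}}\pm\langle\mathbf y,\mathbf r^{(0)}\rangle$ on group $k_{-1}$;
- $R^4$ on $\mathbf E_1$, and $R^{16}$ on $\mathbf E_2$;
- $2R^4+a_{k_1}$ on $\mathbf z$, and $2R^4$ on the rest of the core.

Give each observation other than $\mathbf E_3$ the $\mathbf e_0$ coordinate $R^{-18}\lambda_i^*$. By (A.5), their rescaled principal-component scores are $\lambda_i^*+O(R^{-14})$, and the score of $\mathbf E_3$ is of order $R^{82}$.

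By (A.3), $\Gamma_1$ is in state $k_1$. Thus $(H_0)$ holds, except for errors $O(R^{-14})$ in the parameters of group $k_{-1}$. In (A.9) these errors add $O(R^{-14})$ to the first three coordinates of $\mathbf r^{(1)}$ and leave $r_3^{(1)}=0$. The rest of the proof of Lemma 3.1 is unchanged.

Take $R=4^cR_*$, with $R_*$ a large fixed integer. The relative errors just described are then below $\theta$ for every $c$. This defines $X_c$. It is rational and computable from $c$, and its size and dimension do not depend on $c$.

*The counters.* We verify by induction that $\|\mathbf r\|\le300\theta$, and that $r_3=0$ whenever INC, DEC, or COPY is applied.

Given these facts up to step $j$, formulas (A.6) and (A.7) show that each of $r_0,r_1,r_2$ is multiplied by
$$\kappa_j\big(1+O(r_i^{(j)})\big),$$
with a further factor $1/4$ if its vector is halved. These coordinates stay positive and are at most $\theta3^{-j}$. The common factor $\kappa_j$ cancels in their ratios, and the remaining errors are summable. At all times, therefore,
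$$r_i/r_0=4^{c_i}(1+O(\theta)),\qquad i=1,2,$$
where $c_1,c_2$ are the counter values after the operations applied so far. While $r_3=0$ no sensor is on the beam, so $r_3$ remains exactly 0 until COPY is applied.

*The tests.* COPY$_i$ sets $r_3=2\Psi_j(r_0)-\Psi_j(r_i)$. This is positive if $c_i=0$, negative if $c_i>0$, and less than $\theta$ in absolute value.

Each AMPLIFY then multiplies $r_3$ by a factor between 2 and 3. Indeed, the main factor is $9/4+O(\theta)$, and the term $\zeta_j=O(\theta^2)$ occurs only when $|r_3|>\theta$. By statement 3, a sensor of the wrong sign never reaches the beam. Once $|r_3|\ge3\theta$, the sensor of the correct sign is on the beam. The loop therefore ends, and it ends by the correct exit.

If $|r_3|$ reaches $3\theta$, it is at most $9\theta$ when it first does so. The last loop state occurs at most one step later. The operation of a state takes effect two steps after that state, so at most three further amplifications occur. Hence $|r_3|\le243\theta$.

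The first ERASE then leaves $r_3=O(\theta^2)$, which removes all sensors from the beam. The second leaves $r_3=0$. This closes the induction. The states thus follow the computation of the machine. If it halts, Lemma 3.1 applies through the second occurrence of the halting state.

*Stopping.* The constant $C_0$ in (A.4) does not depend on $M$, $N$, or $c$. For small $\delta$ and large $M$, the value $D_j^2$ is within relative error $\rho/10$ of
$$\tfrac9{25}M\eta^2\,4^{k_j}.$$
The relative change exceeds $1/2$ when the state changes, and is below $\rho$ when the state repeats. The rule is not met at $j=1$, since $D_1^2$ is bounded while $D_0^2\to\infty$ with $R$: no line passes near all of $\mathbf 0$, $\mathbf E_1$, and $\mathbf E_2$.

The algorithm therefore stops on $X_c$ exactly when the machine halts from $(c,0)$. It uses at least as many iterations as the machine uses steps, so a computable bound on terminating runs would decide this halting problem. ∎
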